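# The Complexity of Randomized Explanations in Bayesian and Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximin explanation is a move in a zero-sum game, and players of such games can gain by randomizing. We determine the complexity of maximin inferences in Bayesian and credal networks when the explanation may be drawn at random. The most probable explanation without evidence is known to be polynomial in credal polytrees. We show that its randomized version is EXP-Complete, even in polytrees with binary variables and bounded degree. In binary polytrees it is also PSPACE-Hard to approximate within nearly exponential factors. On the other hand, we solve it in polynomial time whenever the parents of each node are pairwise adjacent, and in particular in trees. The randomized versions of the most probable explanation with evidence, the maximum a posteriori and the maximin a posteriori are EXP-Complete already in trees.

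## 1 Introduction

This paper studies the games behind four inferences defined by [de Campos and Cozman, 2005]. Three concern credal networks: the maximin most probable explanation without evidence (MPE) and with evidence (MPEe), and the maximum a posteriori (MAP). The fourth is the maximin a posteriori (MmAP) in Bayesian networks, which was proposed with game-theoretic applications in mind. In each of them one player names an instantiation, and an opponent makes it as improbable as possible. In polytrees the first problem is polynomial and the other three are $\Sigma_2^p$-Complete.

These definitions allow only pure strategies, and the restriction can be costly. Take $n$ independent binary variables with probabilities in $[1/3,2/3]$. Every fixed explanation has lower probability $3^{-n}$, while a uniformly random explanation is correct with probability $2^{-n}$. We ask how hard it is to compute the best guarantee that a random explanation can give, that is, the value of the game.

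The answer is that randomization takes the MPE from polynomial time to EXP-Completeness, so it becomes intractable without any complexity-theoretic assumption. This happens even in binary polytrees, where belief updating is polynomial [Fagiuoli and Zaffalon, 1998]. The difficulty requires non-adjacent parents: in graphs without them we compute optimal strategies for both players in polynomial time.

We know of no previous complexity results for these randomized inferences; see [Mauá *et al.*, 2014; Mauá and Cozman, 2020] for results on the usual ones. Games in which a decision maker randomizes against a set of distributions are classical [Grünwald and Dawid, 2004]. The closest complexity results concern succinctly described zero-sum games. Deciding their value is EXP-Complete [Feigenbaum *et al.*, 1995], even when payoffs are given by a boolean formula [Ianovski, 2014], and multiplicative approximation is possible in polynomial space [Fortnow *et al.*, 2008]. In those games even a best response is NP-Hard to find. In our polytrees, the pure maximin strategy and both players' best responses to pure strategies are all computable in polynomial time.

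Section 2 fixes notation and Section 3 defines the problems. Section 4 proves the results, which are collected in Table 1. Section 5 discusses what remains open.

## 2 Bayesian and Credal Networks

All variables are categorical, numbers are rationals written in binary, and $s$ is the size of the input.

**Definition** A *credal network* (`CN`) consists of a directed acyclic graph over variables $\mathbb X$ and, for each variable $X_i$ and each instantiation $\pi$ of its parents $\mathrm{pa}(X_i)$, a polytope $K(X_i|\pi)$ of distributions, given by its vertices. A node is *precise* if all its polytopes are points. A *Bayesian network* (`BN`) has only precise nodes.

A *selection* $\theta$ chooses a vertex $p_i(\cdot|\pi)$ from each polytope, and defines the joint distribution $P_\theta(x)=\prod_i p_i(x_i|\mathrm{pa}(x_i))$. We adopt strong independence, so the network represents the convex hull $\mathcal K$ of the distributions $P_\theta$. Evidence $E=e$ is assumed to have positive probability throughout $\mathcal K$.

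Following [de Campos and Cozman, 2005], a network has *bounded induced-width* (`BIW`) if its underlying undirected graph has degree and induced-width $O(\log s)$. It is a *polytree* if that graph is also acyclic. A *tree* is a polytree in which each node has at most one parent. A directed acyclic graph is *perfect* if any two parents of a node are adjacent. Thus trees are perfect.

## 3 Reasoning

We mark randomized problems with the letter `R`. In each of them, $\mu$ ranges over all distributions on the instantiations available to the maximizer. Restricting $\mu$ to point masses gives back the original problem.

**Definition** `CN-RMAP`: the input is a credal network, evidence $E=e$, a set $Q\subseteq\mathbb X\setminus E$ and a rational $r$. Decide whether $v>r$, where
$$v=\max_\mu\min_{P\in\mathcal K}\sum_q\mu(q)P(q|e).$$
`CN-RMPEe` is the case $Q=\mathbb X\setminus E$, and `CN-RMPE` is the case $Q=\mathbb X$, with no evidence.

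**Definition** `BN-RMmAP`: the input is a Bayesian network, evidence $E=e$, disjoint sets $A,B\subseteq\mathbb X\setminus E$ and a rational $r$. Decide whether $v>r$, where
$$v=\max_\mu\min_b\sum_a\mu(a)P(a,b|e).$$

For `CN-RMPE`, the minimax theorem gives
$$v=\min_{P\in\mathcal K}\max_xP(x).\tag{1}$$
Hence $-\log v$ is the largest min-entropy of a distribution in $\mathcal K$, an instance of the duality in [Grünwald and Dawid, 2004]. Rescaling (1), we obtain
$$\frac1v=\max\Big\{\sum_\theta\lambda_\theta:\ \lambda\ge0,\ \sum_\theta\lambda_\theta P_\theta(x)\le1\text{ for all }x\Big\}.\tag{2}$$

**Lemma 1** *The four problems belong to EXP. The value of* `CN-RMPE` *can be approximated within any fixed factor greater than one in polynomial space.*

**Proof** For fixed $\mu$, the objective of `CN-RMAP` is a ratio of linear functions of $P$ with positive denominator, so it is minimized at some $P_\theta$. Each problem is therefore a matrix game that can be written down, and solved by linear programming, in exponential time.

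Linear programs with nonnegative coefficients, such as (2), can be approximated within any fixed factor in polylogarithmic parallel time [Luby and Nisan, 1993]. When the program has exponential size and its entries are computable in polynomial time, this gives a polynomial space algorithm, as observed by [Fortnow *et al.*, 2008]. □

## 4 Complexity results

| Problem | *Polytree, without randomization* | *Tree* | *Polytree, BIW or multiply-connected* |
|---|---|---|---|
| `CN-RMPE` | Polynomial (1) | Polynomial (2) | EXP-Complete (3) |
| `CN-RMPEe` | $\Sigma_2^p$-Complete (1) | EXP-Complete (4) | EXP-Complete (4) |
| `CN-RMAP` | $\Sigma_2^p$-Complete (1) | EXP-Complete (4) | EXP-Complete (4) |
| `BN-RMmAP` | $\Sigma_2^p$-Complete (1) | EXP-Complete (4) | EXP-Complete (4) |

Table 1: Complexity of maximin inferences. Hardness in the last column holds for binary polytrees of bounded degree.

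The numbers in Table 1 refer to the following sources.

1. [de Campos and Cozman, 2005].
2. Theorem 2, which covers all perfect graphs.
3. Theorem 5. Theorem 6 deals with approximation.
4. Theorem 7.

We begin with the tractable case.

**Theorem 2** *In perfect graphs,* `CN-RMPE` *is solvable in polynomial time. An optimal $\mu$ and a minimizer of (1) can be computed in polynomial time, both as Bayesian networks over the input graph.*

**Proof** Number the variables in topological order. For a non-root $X_j$, let $X_{\tau(j)}$ be its last parent. As the graph is perfect, every other parent of $X_j$ is a parent of $X_{\tau(j)}$. Process the variables from last to first. For each instantiation $\pi$ of $\mathrm{pa}(X_i)$, define
$$c_i(x_i,\pi)=\prod_{j:\,\tau(j)=i}t_j(\pi_j),\qquad t_i(\pi)=\max\{t:\ t\,p\le c_i(\cdot,\pi)\text{ for some }p\in K(X_i|\pi)\},$$
where $\pi_j$ is the restriction of $(x_i,\pi)$ to $\mathrm{pa}(X_j)$. Let $p_i^*(\cdot|\pi)$ attain this maximum. By linear programming duality,
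$$t_i(\pi)=\min\Big\{\sum_{x_i}y(x_i)c_i(x_i,\pi):\ y\ge0,\ y\cdot p\ge1\text{ for all vertices }p\text{ of }K(X_i|\pi)\Big\}.$$
Let $y_i(\cdot|\pi)$ be an optimal vertex of this program. Then $\mu_i(x_i|\pi)=y_i(x_i|\pi)c_i(x_i,\pi)/t_i(\pi)$ is a distribution.

Let $t^*$ be the product of the $t_i$ over the roots. The factor $t_j$ of each non-root occurs in exactly one $c_i$, so $\prod_i(c_i/t_i)=1/t^*$ at every instantiation $x$. The distribution $P^*=\prod_ip_i^*$ belongs to $\mathcal K$ and therefore satisfies $P^*(x)\le1/t^*$ for all $x$. Conversely, for $\mu=\prod_i\mu_i$ and any selection $\theta$,
$$\sum_x\mu(x)P_\theta(x)=\frac1{t^*}\sum_x\prod_iy_i(x_i|\mathrm{pa}(x_i))\,p_i(x_i|\mathrm{pa}(x_i))\ge\frac1{t^*},$$
as we see by summing out the variables from last to first. So $v=1/t^*$, and both strategies are optimal.

It remains to bound the numbers. The feasible region of the dual program does not depend on $c_i$, so the entries of $y_i$ have polynomial size. Let $D_i$ be the product of all their denominators, and let $F_i$ be the subtree rooted at $i$ in the forest defined by $\tau$. By induction, $t_i(\pi)\prod_{j\in F_i}D_j$ is an integer, and $t_i(\pi)$ lies between 1 and the number of instantiations of the variables in $F_i$. Hence all the programs have polynomial size. □

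**Remark** Perfect graphs are exactly those in which (1) always has a minimizer that factorizes. Suppose $X$ and $Y$ are non-adjacent parents of $Z$. Let $X$ and $Y$ be binary, with all distributions allowed. Let $Z$ be a fair coin if $X=Y$ and 0 otherwise, and make all other variables constant. Six instantiations are possible, and the only minimizer of (1) is uniform on them. It makes $X$ and $Y$ dependent, whereas factorization would make them independent.

For the hardness results we first show that binary polytrees can express a large family of packing problems. The *fractional independence number* $\alpha^*(H)$ of a graph $H$ is the largest total of nonnegative vertex masses such that every clique has mass at most 1.

An *automaton* is a layered directed graph with labeled arcs (transitions), and with a single state in its first layer and in its last layer. It accepts the words spelled by paths between these two states, and it may be nondeterministic. Its width is the size of its largest layer.

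**Definition** A *word graph* of length $n$ is given by an alphabet $\Lambda$, reflexive and symmetric relations $\simeq_1,\dots,\simeq_n$ on $\Lambda$, and an automaton accepting a nonempty subset of $\Lambda^n$. The vertices are the accepted words. Distinct words $u,u'$ are adjacent when $u_k\simeq_ku'_k$ for every $k$. The *width* of the word graph is $|\Lambda|$ times the width of the automaton.

**Lemma 3** *Let $H$ be a word graph of length $n$ and width at most $W$, where $W\ge2$, and let $0<\delta<1$. In time polynomial in $n$, $W$ and $\log(1/\delta)$ we can construct a rational $\kappa>0$ and a credal polytree whose* `CN-RMPE` *value satisfies*
$$\alpha^*(H)\le\kappa/v\le\alpha^*(H)+\delta.$$
*The polytree has binary variables and degree $O(\log W)$, and all its non-root nodes are precise.*

**Proof** We may assume $W=2^d$. We translate cliques into points of a cube, encode the automaton by weighted sets, and then realize the resulting program as a network.

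*Cubes.* For each position $k$ and each pair $\{a,b\}$ with $a\not\simeq_kb$, create a boolean coordinate. On this coordinate, map a word $u$ to $\{0\}$ if $u_k=a$, to $\{1\}$ if $u_k=b$, and to $\{0,1\}$ otherwise. Add one more coordinate for each position, on which all words are mapped to $\{0,1\}$. If there are $m$ coordinates in all, each word becomes a subcube of $\{0,1\}^m$.

Distinct vertices are adjacent exactly when their cubes intersect. Pairwise intersecting subcubes have a common point, because no two of them fix opposite values on a coordinate. So the clique constraints are equivalent to one constraint per point.

The cubes of the vertices are spelled by an automaton of width at most $W$: replace each old transition by a path whose intermediate states store its letter and its target. From now on, *path* means an accepting path of this new automaton. Repeating a cube does not change the optimum, so
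$$\alpha^*(H)=\max\Big\{\sum_{\text{paths }u}\lambda_u:\ \lambda\ge0,\ \sum_{u:\,z\in\mathrm{cube}(u)}\lambda_u\le1\text{ for all }z\in\{0,1\}^m\Big\}.\tag{3}$$
In particular $\alpha^*(H)\le2^m$.

*Codes.* Number the states of each layer with integers in $\{0,\dots,W-1\}$, giving 0 to the first and last states. For each $i\le m$ create a *block* of $4d+3$ elements. Three of them are called $e_{i,0},e_{i,1},e_{i,2}$. The other $4d$ represent the two values of each binary digit of a source state and of a target state.

The *code* of a transition at position $i$ contains the $2d$ elements that spell its source and target. It also contains $\{e_{i,0},e_{i,2}\}$, $\{e_{i,1},e_{i,2}\}$ or $\{e_{i,0},e_{i,1}\}$, according to whether its label is $\{0\}$, $\{1\}$ or $\{0,1\}$. Different transitions have different codes, all with $2d+2$ elements. The code of a path is the union of the codes of its transitions. It contains $T_z=\{e_{i,z_i}:i\le m\}$ exactly when $z$ is in the cube of the path.

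Let $N=m(4d+3)$ be the number of elements. Give element $j$ the weight

- $\omega_j=4W+2^k$ if it says that the digit of value $2^k$ in the target is 1;
- $\omega_j=4W-2^k$ if it says that the digit of value $2^k$ in the source is 1;
- $\omega_j=4W$ otherwise.

Write $\omega(S)$ for the weight of a set $S$. Every element weighs at least $3W$, and the code of a transition from $a$ to $b$ weighs $4W(2d+2)+b-a$. Thus every path code weighs $h=4W(2d+2)m$.

For a set $T$ of elements, let $T_i$ be its part in block $i$. Call $T_i$ *complete* if it is the code of a transition, *partial* if it is a proper subset of one, and *illegal* otherwise. When $T_i$ is complete, let $\mathrm{src}(T_i)$ and $\mathrm{tgt}(T_i)$ be its source and target. Otherwise set $\mathrm{src}(T_i)=W$ and $\mathrm{tgt}(T_i)=0$. Call $T$ *admissible* if no part is illegal and $\mathrm{tgt}(T_i)\le\mathrm{src}(T_{i+1})$ for all $i<m$. Every subset of a path code is admissible. We claim that
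$$S\text{ admissible and not a path code}\ \Longrightarrow\ \omega(S)\le h-1.\tag{4}$$

To see this, suppose $S$ has $k$ partial parts, and extend each $S_i$ to the code of a transition from $a_i$ to $b_i$. As $a_1=b_m=0$,
$$\omega(S)\le h+\sum_{i<m}(b_i-a_{i+1})-3Wk.$$
A term of the sum is nonpositive when both its parts are complete. There are at most $2k$ other terms, each smaller than $W$. This proves (4) when $k>0$. When $k=0$, the transitions do not form a path, so some term is at most $-1$.

*A packing program.* Let $R$ be the least power of two with $R\ge2^{N+m^2}/\delta$, and let $M=R^{1+\sum_j\omega_j}$. Set $\rho_i(T_i)=M$ if $T_i$ is illegal. Otherwise set $\rho_i(T_i)=1$ if $T_i$ is $\{e_{i,0}\}$ or $\{e_{i,1}\}$, and $\rho_i(T_i)=2^{-m}$ in the remaining cases. Define
$$w(T)=\prod_{i\le m}\rho_i(T_i)\prod_{i<m}\max\big\{1,M^{\mathrm{tgt}(T_i)-\mathrm{src}(T_{i+1})}\big\}.$$
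If $T$ is not admissible, then $w(T)\ge M2^{-m^2}$. If $T$ is admissible, then $w(T)=1$ when $T$ is one of the sets $T_z$, and $2^{-m^2}\le w(T)\le2^{-m}$ otherwise. Consider the following program, with a variable for every set $S$ of elements:
$$\nu=\max\Big\{\sum_SR^{\omega(S)-h}y_S:\ y\ge0,\ w(T)\sum_{S\supseteq T}y_S\le1\text{ for all }T\Big\}.\tag{5}$$

Place an optimal solution of (3) on the path codes. Only constraints with admissible $T$ have a nonzero left side. They follow from (3) when $T=T_z$, and from $\alpha^*(H)\le2^m$ otherwise. So $\nu\ge\alpha^*(H)$.

Conversely, take any feasible $y$. Its restriction to path codes is feasible in (3), because $w(T_z)=1$ whenever $z$ lies in the cube of some path. These terms contribute at most $\alpha^*(H)$. Every other set has $y_S\le1/w(S)$ and contributes at most $2^{m^2}/R$. For admissible $S$ this follows from (4), and for the others from $R^{\omega(S)-h}\le M/R$. As there are $2^N$ sets, $\nu\le\alpha^*(H)+\delta$.

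*The network.* For each element $j$ create a binary root $X_j$ with
$$P(X_j=1)\in[0,\beta_j],\qquad\beta_j=1-R^{-\omega_j}.$$
Identify an instantiation of these roots with the set $T=\{j:X_j=1\}$. Add roots $Z_0,\dots,Z_m$ that are fair coins. For each block $i$, add a binary node $Y_i$ whose parents are $Z_{i-1}$, $Z_i$ and the roots of that block. Put
$$\phi_i(z,T_i,z')=\frac{\rho_i(T_i)\,M^{z'\mathrm{tgt}(T_i)-z\,\mathrm{src}(T_i)}}{\prod_{j\in T_i}(R^{\omega_j}-1)}.$$
These are positive rationals of polynomial size, so they lie in $[2^{-L},2^L]$ for a polynomially bounded integer $L$. Set $P(Y_i=1|z,T_i,z')=\psi_i$, where $\psi_i=2^{-L}\phi_i(z,T_i,z')\in[2^{-2L},1]$.

Below $Y_i$ attach a chain of $2L$ deterministic copies of $Y_i$. Give each copy one more child, which is a fair coin when the copy is 0 and is constantly 0 when the copy is 1. For fixed parents of $Y_i$, the most probable instantiation of $Y_i$ and its descendants then has probability
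$$\max\{\psi_i,(1-\psi_i)2^{-2L}\}=\psi_i.$$
The graph is the path $Z_0\to Y_1\leftarrow Z_1\to\cdots\to Y_m\leftarrow Z_m$ with pendant trees. It is a polytree of degree at most $4d+6$, and its tables have $O(W^4)$ entries.

A selection is determined by the set $S$ of roots that take their upper probability. We have $P_S(T)=0$ unless $T\subseteq S$, in which case
$$P_S(T)=R^{-\omega(S)}\prod_{j\in T}(R^{\omega_j}-1).$$
Given $T$, the distribution of the remaining variables does not depend on $S$. For $0<i<m$, maximizing over $Z_i$ produces the $i$th maximum in the definition of $w$. Maximizing over $Z_0$ and $Z_m$ produces the factor 1. So the largest conditional probability of the remaining variables is
$$C\,w(T)\Big/\prod_{j\in T}(R^{\omega_j}-1),\qquad C=2^{-(m+1)-Lm}.$$
The constraints of (2) thus reduce to $C\,w(T)\sum_{S\supseteq T}\lambda_SR^{-\omega(S)}\le1$. Substituting $y_S=C\lambda_SR^{-\omega(S)}$ gives $1/v=R^h\nu/C$. Take $\kappa=CR^{-h}$. □

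Lemma 3 makes an exponentially small error, so we need an EXP-Hard problem that tolerates such errors. We obtain one from no-signaling proofs. Their use in proving hardness of approximate linear programming is due to [Kalai *et al.*, 2016].

A *strategy* for several provers assigns a distribution $p(\cdot|q)$ on tuples of answers to each tuple $q$ of queries. It is *$\eta$-no-signaling* if, whenever $q$ and $q'$ agree on a set $I$ of provers, the two distributions of the answers of $I$ are within statistical distance $\eta$. We use the following theorem of [Kalai *et al.*, 2014]:

*Every language in EXP has a one-round proof system, with a probabilistic polynomial time verifier and polynomially many provers, for which there is a polynomial $d$ with the following properties. Inputs in the language are accepted with probability 1 with honest, non-communicating provers. Any other input $x$ is accepted with probability at most $1/2$ under every $2^{-d(|x|)}$-no-signaling strategy.*

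**Lemma 4** *For every language $\mathcal L$ in EXP there are a polynomial $n=n(|x|)$ and coefficients $a_{ij}\in\{0,1\}$, for $i,j\in\{0,1\}^n$, computable in polynomial time from $x,i,j$, with the following properties. If $x\in\mathcal L$, the equations $\sum_ja_{ij}y_j=1$ have a common 0/1 solution. If $x\notin\mathcal L$, every $y\ge0$ violates some equation by more than $2^{-n}$.*

**Proof** Take an unknown $y(q,u)$ for each query tuple $q$ and answer tuple $u$, and impose three kinds of equations.

1. $\sum_uy(q,u)=1$ for every $q$.
2. $\sum_{u\text{ accepted}}y(q,u)=1$ for every random string of the verifier, where $q$ is the query tuple it generates.
3. $\sum_{u:\,u_I=b}y(q,u)+\sum_{u:\,u_I\ne b}y(q',u)=1$ for every set $I$ of provers, every tuple $b$ of their answers, and all $q\ne q'$ that agree on $I$.

Suppose answer tuples have $k$ bits. Choose $n\ge k+d+3$ large enough to index the equations and unknowns, padding with repeated equations and unused unknowns. If $x\in\mathcal L$, the honest provers, with any coins fixed, give a 0/1 solution.

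Now suppose $y\ge0$ satisfies all equations within $\gamma=2^{-n}$. Normalizing each $y(q,\cdot)$ moves it by at most $\gamma$ in $\ell_1$ norm. The resulting strategy is accepted with probability at least $1-2\gamma>1/2$. It satisfies the equations of the third kind within $3\gamma$, so it is $3\gamma2^k$-no-signaling. As $3\gamma2^k\le2^{-d}$, we conclude that $x\in\mathcal L$. □

The next two reductions use graphs whose edges join conflicting local assertions, an idea from [Feige *et al.*, 1996]. Our task is to present these graphs as word graphs of small width.

**Theorem 5** `CN-RMPE` *is EXP-Complete, even in binary polytrees whose degree is bounded by a constant and whose non-root nodes are precise.*

**Proof** Membership is given by Lemma 1. For hardness, fix an EXP-Complete language $\mathcal L$ and take the equations of Lemma 4 for an input $x$.

Fix a deterministic one-tape Turing machine that behaves as follows. It starts in a configuration $\mathrm{init}(i,j)$, with $x,i,j$ in fixed cells and the head on an end marker. It computes $a_{ij}$ and cleans its tape. If $a_{ij}=1$ it halts in a configuration $\mathrm{acc}(j)$ that retains only $j$. Otherwise it halts in a fixed configuration $\mathrm{rej}$. It uses at most $m$ cells and $T$ steps, where $m$ and $T$ are polynomial and $T$ is a multiple of 3.

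Write configurations as words in $\Gamma^m$, with the state recorded in the scanned cell. A step is a map $\Delta$ such that the $k$th letter of $\Delta c$ depends only on the window $(c_{k-1},c_k,c_{k+1})$, where cells outside the word are blank. Define this rule arbitrarily on meaningless windows, so that $\Delta$ acts on all of $\Gamma^m$. Halting configurations are fixed points.

The graph $H$ has a vertex $(\tau,c,b)$ for each $\tau\in\mathbb Z_3$, $c\in\Gamma^m$ and $b\in\{0,1\}$, except that $(0,\mathrm{rej},1)$ is omitted. It also has a vertex $z(i,j)$ for each $i,j$. Its edges are, for $j\neq j'$:

- (a) $(\tau,c,0)\sim(\tau,c,1)$;
- (b) $(\tau,c,b)\sim(\tau+1,\Delta c,1-b)$;
- (c) $z(i,j)\sim z(i,j')$;
- (d) $z(i,j)\sim(0,\mathrm{init}(i,j),0)$;
- (e) $(0,\mathrm{init}(i,j),1)\sim(0,\mathrm{init}(i,j'),1)$.

We check that $H$ is a word graph of constant width. The *type* of $(\tau,c,b)$ consists of $\tau$, $b$ and a flag telling whether $c$ has the form $\mathrm{init}(i,j)$. The vertex $z(i,j)$ has the special type $z$ and the configuration $\mathrm{init}(i,j)$. The $k$th letter of a vertex is its type together with the $k$th window of its configuration.

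Fix the types of two vertices with configurations $c,c'$. The condition "adjacent or equal" is then either always false or one of the following: $c=c'$; $c'=\Delta c$; $c=\Delta c'$; or $c$ and $c'$ agree on the cells holding $i$. (The counter modulo 3 determines which of the first three applies.) Each of these is a conjunction, over $k$, of conditions on the two $k$th letters. This defines the relations $\simeq_k$. An automaton recognizes the vertices by storing the type, the last window, and whether the prefix read so far matches an initial configuration and whether it matches $\mathrm{rej}$. Its transitions depend on $x$, but its width does not.

The edges (a) and (c) partition the vertices into $U=3|\Gamma|^m+2^n$ cliques, one of which is a singleton. So $\alpha^*(H)\le U$.

Suppose $x\in\mathcal L$, and let $y$ be a 0/1 solution. Put $\mathrm{val}(c)=y_j$ if iterating $\Delta$ from $c$ reaches $\mathrm{acc}(j)$, and $\mathrm{val}(c)=0$ if it reaches no such configuration. Then $\mathrm{val}(\Delta c)=\mathrm{val}(c)$ and $\mathrm{val}(\mathrm{init}(i,j))=a_{ij}y_j$. For each $i$, exactly one $j$ has $a_{ij}y_j=1$. The corresponding vertices $z(i,j)$, together with all vertices $(\tau,c,\mathrm{val}(c))$, form an independent set of size $U$. Hence $\alpha^*(H)=U$.

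Suppose $x\notin\mathcal L$, and take feasible masses with total $U-\varepsilon$. Each of the $U$ cliques has mass at least $1-\varepsilon$. Let $p(\tau,c)$ be the mass of $(\tau,c,1)$, with $p(0,\mathrm{rej})=0$. The vertex $(\tau,c,0)$ has mass at least $1-\varepsilon-p(\tau,c)$, so each of its neighbors has mass at most $p(\tau,c)+\varepsilon$. By (b),
$$|p(\tau,c)-p(\tau+1,\Delta c)|\le\varepsilon.$$
Put $p_{ij}=p(0,\mathrm{init}(i,j))$ and $y_j=p(0,\mathrm{acc}(j))$. Following $T$ steps gives $|p_{ij}-a_{ij}y_j|\le T\varepsilon$. By (c), (d) and (e),
$$1-\varepsilon-2^n\varepsilon\le\sum_jp_{ij}\le1.$$
Thus $y$ satisfies all equations within $(T+2)2^n\varepsilon$. Lemma 4 forces $\varepsilon>\varepsilon_0$, where $\varepsilon_0=2^{-2n}/(T+2)$.

Apply Lemma 3 with $\delta=\varepsilon_0/2$. If $x\in\mathcal L$ then $v\le\kappa/U$, and otherwise $v\ge\kappa/(U-\varepsilon_0/2)$. With $r=\kappa/U$ we have a reduction from the complement of $\mathcal L$, which is also EXP-Complete. □

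By the time hierarchy theorem, there is therefore a constant $c>0$ such that no deterministic algorithm solves `CN-RMPE` in binary polytrees in time $O(2^{s^c})$.

**Remark** Zero probabilities are not essential. Mixing every local vertex with the uniform distribution, with weight $\eta$ on the latter, changes each $P_\theta(x)$, and hence $v$, by at most $\eta|\mathbb X|$. The gap in the proof is at least $2^{-\mathrm{poly}(|x|)}$, so we can take $\eta$ with polynomially many bits and place $r$ in the middle of the gap. The description by vertices is not essential either, as the only imprecise sets are intervals.

The gap in Theorem 5 is small, so one might hope for useful approximations. The next theorem excludes even very crude ones, unless P = PSPACE. Its proof uses the arithmetization of [Shamir, 1992] in the form given by [Shen, 1992]. A related argument, for no-signaling provers, appears in [Ito *et al.*, 2009].

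**Theorem 6** *Fix $0<c<1$. For* `CN-RMPE` *in binary polytrees, it is PSPACE-Complete to distinguish $v\le r$ from $v\ge2^{s^c}r$.*

**Proof** Membership follows from Lemma 1. For hardness, take a closed prenex quantified formula with $n$ variables and a 3CNF matrix in which no clause repeats a variable. We use the following operations on polynomials $f(z_1,\dots,z_n)$. Here $f|_0$ and $f|_1$ denote substitutions for $z_k$.

- Multiply $f$ by the multilinear polynomial that gives the truth value of a clause.
- Quantify $z_k$, obtaining $f|_0f|_1$ for $\forall$, or $1-(1-f|_0)(1-f|_1)$ for $\exists$.
- Linearize $z_k$, obtaining $(1-z_k)f|_0+z_kf|_1$.

Start from $f_0=1$, multiply by each clause, and then apply the quantifiers from the innermost outwards. After each of these operations, linearize all variables one at a time. This gives polynomially many polynomials $f_0,\dots,f_D$, each of degree at most 2 in every variable. The last one is the constant 1 if the formula is true and 0 otherwise. We work over a prime field $\mathbb F$ of size $p$, with $4D\le p\le8D$.

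Let $J_t$ be the set of at most three indices involved in operation $t$, and choose $k_t\in J_t$. Then
$$f_t(z)=\varphi_t(g,z_{J_t}),$$
where $g$ is the restriction of $f_{t-1}$ to the line through $z$ parallel to axis $k_t$, and $\varphi_t$ is computable in polynomial time. Put $k_{D+1}=1$, $J_{D+1}=\{1\}$ and $J_0=J_{D+2}=\emptyset$.

The vertices of $H$ are triples $(t,\ell,g)$, where $1\le t\le D+1$ is the *level*, $\ell$ is a line in $\mathbb F^n$ parallel to axis $k_t$, and $g$ is a univariate polynomial of degree at most 2. At levels 1 and $D+1$ only $g=1$ is allowed. A vertex is *correct* if $g$ is the restriction of $f_{t-1}$ to $\ell$. Distinct vertices with the same $t$ and $\ell$ are adjacent. Also, $(t,\ell,g)\sim(t+1,\ell',g')$ if some $z\in\ell\cap\ell'$ has $\varphi_t(g,z_{J_t})\ne g'(z_{k_{t+1}})$.

To present $H$ as a word graph, write $\ell$ as a word over $\mathbb F\cup\{*\}$, with $*$ in position $k_t$. Attach to each letter a type consisting of $t$, $g$ and the letters of $\ell$ in $J_{t-1}\cup J_t\cup J_{t+1}$. There are polynomially many types, and an automaton recognizes the vertices by storing the type. Equality and intersection of lines are checked position by position. For intersecting lines at consecutive levels, the rest of the adjacency condition depends only on the two types. So $H$ has polynomial width.

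If the formula is true, the correct vertices form an independent set of size $U=(D+1)p^{n-1}$.

Suppose it is false, and take feasible masses. Let $a_t$ and $b_t$ be the masses of the correct and of the incorrect vertices at level $t$, divided by $p^{n-1}$. Then $b_t\le1$ and $b_1=a_{D+1}=0$. For $t\le D$ and $z\in\mathbb F^n$, take the correct vertex of level $t$ whose line contains $z$, and all vertices $(t+1,\ell',g')$ with $z\in\ell'$ and $g'(z_{k_{t+1}})\ne f_t(z)$. They form a clique. An incorrect vertex of level $t+1$ belongs to this clique for at least $p-2$ points $z$ of its line. Averaging over $z$ gives $a_t+(1-2/p)b_{t+1}\le1$. The total mass is therefore
$$p^{n-1}\sum_{t=1}^D(a_t+b_{t+1})\le p^{n-1}D\Big(1+\frac2p\Big)\le p^{n-1}\Big(D+\frac12\Big).$$

Apply Lemma 3 with $\delta=1/4$. True formulas give $v\le\kappa/U$, and false ones give $v\ge\big(1+\frac1{4(D+1)}\big)\kappa/U$.

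Finally we amplify the gap with copies, as is done for MAP in [Park and Darwiche, 2004]. The payoff matrix of a disjoint union of networks is the Kronecker product of their nonnegative payoff matrices. Products of optimal strategies, for both players, show that the values multiply. With $4(D+1)k$ copies the two cases differ by a factor of at least $2^k$, and the size $s$ is at most $k\log k$ times a polynomial in the size of the formula. Since $c<1$, a polynomially large $k$ satisfies $k\ge s^c$. □

Our last result shows that Theorem 2 does not extend to the other three inferences. In particular, evidence alone takes the randomized MPE in trees from polynomial time to EXP-Completeness.

**Theorem 7** `CN-RMPEe`, `CN-RMAP` *and* `BN-RMmAP` *are EXP-Complete in binary polytrees of bounded degree, and also in trees with bounded degree and a bounded number of categories.*

**Proof** Membership is given by Lemma 1. As `CN-RMAP` contains `CN-RMPEe`, two reductions suffice. Both start from the network of Theorem 5, whose $N$ imprecise roots satisfy $P(X_j=1)\in[0,\beta_j]$.

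For `CN-RMPEe`, make $X_j$ precise with $P(X_j=1)=\beta_j$. Give it an observed binary child $E_j$ with $P(e_j|X_j=0)=1$ and $P(e_j|X_j=1)\in[0,1]$. The evidence has probability at least $\prod_j(1-\beta_j)>0$. Under any selection the $X_j$ remain independent given $e$, and $P(X_j=1|e)$ is 0 or $\beta_j$ according to the vertex chosen at $E_j$. The distribution of the other variables given the $X_j$ is unchanged. So the payoff matrix is the same as before.

For `BN-RMmAP`, make $X_j$ precise with $P(X_j=1)=\beta_j/2$. Give it a binary child $B_j$ with
$$P(B_j=1|X_j=1)=1,\qquad P(B_j=1|X_j=0)=\frac{1-\beta_j}{2-\beta_j}.$$
Then $B_j$ is uniform and $P(X_j=1|B_j=b)=b\beta_j$. Let $B$ consist of the $B_j$, let $A$ consist of all other variables, and use no evidence. The payoff matrix is $2^{-N}$ times the original one.

Both networks are binary polytrees with precise roots. To obtain trees, let $V_i$ be a variable whose value is the tuple of values of the parents of $Y_i$. It has a bounded number of categories. Consecutive tuples share only $Z_i$, and all roots are independent, so $V_1\to V_2\to\cdots$ is a precise Markov chain. Remove the nodes $Z_i$. Make $V_i$ the only parent of $Y_i$ and of each $X_j$ in block $i$, where $X_j$ now copies its component of $V_i$. The result is a tree. Instantiations of positive probability correspond one-to-one to the old ones and keep their probabilities. The maximizer gains only rows of zeros, so the value is unchanged. □

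## 5 Conclusion

We have classified the randomized versions of four maximin inferences in trees, polytrees, `BIW` networks and multiply-connected networks. Only one entry of this classification is polynomial, the most probable explanation without evidence in trees, and its algorithm extends to all perfect graphs. Every other entry is EXP-Complete. For the most probable explanation in binary polytrees, the best deterministic answer is easy to find, while the value of the best randomized answer is provably intractable and PSPACE-Hard even to estimate crudely. By (1), the exact hardness result also applies to maximizing min-entropy over a credal network.

Some restricted cases remain open. The degree bound in Theorem 5 is a constant that we have not tried to minimize, and Theorem 6 uses logarithmic degree. We do not know the complexity for binary polytrees with at most two parents per node, or for binary trees with evidence. Our reductions also use exponentially small local probabilities, and it would be interesting to know what happens when all local probabilities are bounded away from zero.
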